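# Dynamic unsplittable flows with path-change penalties: compact formulations of optimal size and a threshold at ratio two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a linear program must be to match the path-sequence relaxation of the dynamic unsplittable flow problem. Lamothe, Rachelson, Haït, Baudoin and Dupé proved that an arc-path formulation of exponential size matches it. We obtain the same bound with size $O(T^2(N_O|E|+|K|))$, for $T$ time steps, $|E|$ arcs, $|K|$ commodities and $N_O$ origins. If a factor two may be lost in the bound, $T^2$ can be replaced by $T\log T$. Our main result is that the factor two is a threshold. For every $\gamma<2$, there are networks on which any formulation that stays within a factor $\gamma$ for all capacities and penalties needs $\Omega(T^2N_O|E|)$ inequalities. For exact formulations, we also prove tight bounds with a single commodity and horizons of any length. The lower bounds use no complexity assumption.

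## 1. Introduction

In an unsplittable flow problem, each commodity is assigned a single path in a capacitated graph. In the dynamic version, the graph and the endpoints of the commodities evolve over a horizon of $T$ time steps. A solution pays for exceeding the capacities, and it pays a fixed penalty whenever a commodity is moved to another path. The problem arises in satellite networks, where rerouting a user interrupts the service.

The reference linear bound comes from the path-sequence formulation of Gamvros and Raghavan [7], which has one variable for each sequence of paths. The main theorem of Lamothe et al. [8, Proposition 1] is that one variable for each path and time step gives the same bound. Both models have exponential size. The polynomial-size models of [8] either cover a single time step or, as Section 3.1 shows, can be weaker by a factor $|E|/2$. This raises the question of how much size the path-sequence bound requires.

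We answer it with the following results.

- We give a polynomial-size formulation that is exactly as strong as the path-sequence formulation. Commodities with a common origin can be aggregated in it over any horizon.
- We show that $O(T\log T)$ flows per origin suffice to come within a factor two of the same bound.
- We prove that the size of the exact formulation is optimal in the worst case, up to a constant factor, simultaneously in the numbers of time steps, arcs and origins. This holds even against formulations that may lose any fixed factor smaller than two.
- On a family of single-commodity networks with path set $P$, we show that the smallest exact formulation has size $\Theta(T\min\{T|E|,|P|\})$ for every $T\ge2$. On this family, the arc-path model has optimal order of size precisely when $|P|=O(T|E|)$.

Section 2 reviews earlier work. Section 3 presents the formulations, Section 4 states the lower bounds, and Section 5 concludes. The proofs are in the appendices.

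## 2. Related work

Gamvros and Raghavan [7] introduced the path-sequence formulation and solved it by Branch and Price and Cut. The closest work to ours is that of Lamothe et al. [8]. Besides the equivalence recalled above, they showed that the pricing problem reduces to one shortest path computation per time interval. They also aggregated commodities by origin in a model for one time step. We know of no earlier polynomial-size formulation with the path-sequence bound, and of no earlier lower bound on the size of such a formulation.

Our upper bounds combine these two ideas of [8] with classical tools. Turning a dynamic program into a linear program goes back to Eppen and Martin [6] and to Martin, Rardin and Campbell [10]. Yamín et al. [14] give a recent comparison of this approach with column generation. Van Vyve and Wolsey [12] studied the trade-off between size and strength for lot-sizing formulations. The interval family of Section 3.4 is a standard one from range queries; see Alon and Schieber [1]. Buchheim [3] studied extended formulations for switching constraints in binary optimal control.

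Our lower bounds use the link between formulations and nonnegative rank found by Yannakakis [15], which Braun et al. [2] extended to approximations. Proposition 4 follows the method of Chan et al. [4] and Lee et al. [9, Section 7], who derive size bounds from locally consistent distributions. Their statements lose in the exponent, so we prove a variant that loses only a constant factor in our setting. One step of it is a form of Chang's lemma [5]. The instance is built from Reed–Solomon codes and their syndrome trellis [13].

## 3. Formulations for the dynamic unsplittable flow problem

We use the following notation.

- $G=(V,E)$ is a directed graph without isolated nodes, and $E_t\subseteq E$ is the set of arcs allowed at time step $t\in\{1,\dots,T\}$.
- Commodity $k\in K$ has a demand $d^k>0$, an initial path $p_0^k$, and distinct endpoints $O_t^k,D_t^k$ at step $t$.
- $P_t^k$ is the set of simple paths from $O_t^k$ to $D_t^k$ in $E_t$. It is assumed to be nonempty.
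- $N_O\le |K|$ is the largest number of distinct origins at one time step.
- $c_{et}\ge0$ are the capacities, $B\ge0$ is the unpenalized overflow per step, and $\alpha>0$ is the price of a path change.

The upper bounds also hold for undirected graphs: replace each edge by two opposite arcs and add their loads.

### 3.1. Strength and size of a formulation

A *path-sequence* of commodity $k$ is a tuple $s=(p_1,\dots,p_T)$ with $p_t\in P_t^k$. Its number of changes $n(s)$ counts the steps $t$ with $p_t\ne p_{t-1}$, where $p_0=p_0^k$. A *routing* selects one path-sequence per commodity. It determines the total load $x_{et}$ of each arc $e\in E_t$ and the total number $n$ of changes. As in [8], its cost is

$$
\alpha n+\sum_{t=1}^T\Big(\sum_{e\in E_t}(x_{et}-c_{et})^+-B\Big)^+ . \tag{1}
$$

Let $\mathcal D$ be the set of points that are coordinatewise at least some convex combination of the vectors $(x,n)$ of routings. For a polyhedron $R$, let $\operatorname{val}(R)$ be the minimum of (1) over $R$. Since (1) is nondecreasing, the path-sequence relaxation has value $\operatorname{val}(\mathcal D)$.

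A *formulation* is a finite system of linear equations and inequalities in $(x,n)$ and any auxiliary variables. It may depend in any way on the graph and the commodities. The data $c,B,\alpha$ enter only through (1), which is linearized with the usual overflow variables.

We require the projection $R$ of the system on $(x,n)$ to be nonempty, nonnegative, and closed under increasing coordinates. The last property can always be obtained with at most $T|E|+1$ additional inequalities. The *size* of a formulation is its number of inequalities. It has *ratio* $\gamma\ge1$ if

$$
\operatorname{val}(R)\le \operatorname{val}(\mathcal D)\le\gamma\operatorname{val}(R)\qquad\text{for all }c,B,\alpha .
$$

**Lemma 1.** *A formulation has ratio $\gamma$ if and only if $\mathcal D\subseteq R$ and $(x,\gamma n)\in\mathcal D$ for every $(x,n)\in R$.*

The proof is in Appendix A. In these terms, the theorem of [8] gives ratio $1$ with size $O(T|E|+\sum_{k,t}|P_t^k|)$.

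The compact arc-node model of [8, Appendix A] charges a commodity, at each step, the largest increase of one of its arc variables. Its ratio is unbounded. To see this, take one commodity and $2m$ parallel arcs of large capacity. Allow half of them at odd steps and the other half at even steps, with the initial path in the second half. Every routing makes $T$ changes, whereas an evenly spread flow is charged $T/m$.

### 3.2. The interval formulation

Fix an integer $\gamma\ge1$ and a family $\mathcal I$ of intervals of $\{1,\dots,T\}$ such that every interval is a disjoint union of at most $\gamma$ members of $\mathcal I$. For $I\in\mathcal I$, let $E_I=\bigcap_{t\in I}E_t$. Let $K_I$ be the set of commodities whose endpoints are constant on $I$, and denote these endpoints by $O_I^k,D_I^k$. Let $\mathcal G_I$ be the partition of $K_I$ into groups with the same origin.

The auxiliary variables are as follows:

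- $z_b^k$ indicates that commodity $k$ keeps its initial path through step $b$. It exists for $b=0$ and for each $b$ with $p_0^k\in P_1^k\cap\dots\cap P_b^k$.
- $y_I^k$, for $k\in K_I$, indicates that $k$ selects a path at the start of $I$ and holds it during $I$.
- $f_{eI}^g$, for $g\in\mathcal G_I$ and $e\in E_I$, is the flow on $e$ of the paths that group $g$ selects for $I$.

Write $\delta$ for the Kronecker symbol, and $E_I^+(v)$, $E_I^-(v)$ for the arcs of $E_I$ leaving and entering $v$. All sums range over existing variables. The interval formulation is

$$
\begin{aligned}
&\sum_{b\ge t}z_b^k+\sum_{I\ni t}y_I^k=1 &&\forall k,\ \forall t\in\{0,\dots,T\}, &&\text{(2a)}\\
&\sum_{e\in E_I^+(v)}f_{eI}^g-\sum_{e\in E_I^-(v)}f_{eI}^g=\sum_{k\in g}d^ky_I^k\big(\delta_v^{O_I^k}-\delta_v^{D_I^k}\big) &&\forall I,\ \forall g\in\mathcal G_I,\ \forall v, &&\text{(2b)}\\
&x_{et}\ge\sum_{I\ni t}\sum_{g\in\mathcal G_I}f_{eI}^g+\sum_{k:\,e\in p_0^k}d^k\sum_{b\ge t}z_b^k &&\forall t\ge1,\ \forall e\in E_t, &&\text{(2c)}\\
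&\gamma n\ge\sum_{I}\sum_{k\in K_I}y_I^k,\qquad f,y,z\ge0. && &&\text{(2d)}
\end{aligned}
$$

Constraints (2a) divide the horizon of each commodity into an initial period and intervals of $\mathcal I$. Constraints (2b) route each group during each interval. Constraints (2c) and (2d) record the loads and the path changes.

### 3.3. Equivalence with the path-sequence relaxation

**Proposition 1.** *Formulation (2) has ratio $\gamma$, and it has $O(|\mathcal I|(N_O|E|+|K|))$ variables and constraints. In particular, when $\mathcal I$ contains all intervals and $\gamma=1$, its projection is exactly $\mathcal D$ and its size is $O(T^2(N_O|E|+|K|))$.*

The proof is in Appendix A, which also derives two consequences for $\gamma=1$. First, the version with one group per commodity gives an exact mixed-integer model with at most $T|K||E|$ binary variables and the same linear bound. Second, the path-sequence bound can be computed in strongly polynomial time.

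### 3.4. A formulation of almost linear size

Cut the horizon into two halves. Put into $\mathcal I$ all suffixes of the left half and all prefixes of the right half, and repeat inside each half. Add the singletons. This gives at most $T(1+\lceil\log_2T\rceil)$ intervals.

An interval with at least two elements crosses the cut of the smallest recursive part that contains it. It is therefore a disjoint union of two members of $\mathcal I$, and Proposition 1 gives the following.

**Proposition 2.** *For $T\ge2$, there is a formulation of ratio $2$ and size $O(T\log T\,(N_O|E|+|K|))$.*

## 4. Lower bounds on the size of formulations

In this section, the graph and the endpoints do not vary with time, and all demands equal one.

### 4.1. Exact formulations for one commodity

Let $H$ be an acyclic graph in which every arc lies on a path from $O$ to $D$. Add a direct arc from $O$ to $D$. Consider a single commodity whose initial path is this arc. Let $T\ge2$ and $\tau=\lfloor T/2\rfloor$.

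**Proposition 3.** *Suppose that $H$ is the series composition of $H'$ and $H''$. Suppose that $H'$ has $N$ paths between its terminals, and that $H''$ has a list of $\rho$ such paths, each containing an arc absent from the earlier ones. Then every formulation of ratio $1$ has size at least*

$$
\tfrac12\,\tau\rho\min\{\tau,N\}-1 .
$$

*With $\rho=1$, the bound holds for every $H$ with $N$ paths.*

The proof is in Appendix C. For example, let $H'$ consist of $h\ge1$ pairs of parallel arcs in series, and let $H''$ consist of $\rho\ge h$ parallel arcs. Then $|E|\le4\rho$, and the commodity has $|P|=2^h\rho+1$ paths. Proposition 3, together with Proposition 1 and the theorem of [8], shows that the minimum size is

$$
\Theta\big(T\min\{T|E|,|P|\}\big).
$$

As a second example, let $H'$ and $H''$ be $(w+1)\times(w+1)$ grids, each directed from one corner to the opposite one. Then $N=\binom{2w}{w}$. Moving a path across one square at a time gives $\rho=w^2+1$. The minimum size is thus $\Theta(T^2|E|)$ for all $2\le T\le2^w$.

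### 4.2. Formulations of ratio smaller than two

Our main result includes the number of origins and allows the formulation to be inexact.

**Proposition 4.** *Fix $\gamma\in[1,2)$ and an integer $C\ge1$. There are constants $\delta>0$ and $T_0$ with the following property. For all integers $w$, $1\le|K|\le w$ and $T_0\le T\le w^C$, there is an acyclic network with $\Theta(w)$ nodes, $\Theta(w^2)$ arcs and $|K|=N_O$ commodities on which every formulation of ratio $\gamma$ has size at least*

$$
\delta\,T^2N_O|E| .
$$

*All constants depend only on $\gamma$ and $C$.*

The proof is in Appendix D. On these networks, ratio $\gamma$ requires the same order of size as ratio $1$, while ratio $2$ saves a factor of order $T/\log T$.

Both proofs use routings in which a commodity takes a path at some time in one block of the horizon and leaves it at some time in the next block. For Proposition 4, we construct valid inequalities that cannot be certified locally without knowing both times, the commodity and two nodes of the path. These choices account for the factor $T^2|K|w^2$.

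## 5. Conclusion

The path-sequence bound can be obtained with one flow per origin and time interval. In the worst case, no formulation of smaller order of size comes within any fixed factor below two. At the factor two, an almost linear dependence on the horizon suffices.

The lower bounds concern formulations in which the capacities enter only through the overflow, as they do in all the models of [8]. They do not cover capacity-dependent cuts, and they do not bound the running time of column generation. We leave open whether the factor $\log T$ in Proposition 2 is necessary. The practical performance of (2) also remains to be tested.

## Appendix A. Proof of the strength of the interval formulation

**Proof of Lemma 1.** The two conditions are sufficient because the cost of $(x,\gamma n)$ is at most $\gamma$ times the cost of $(x,n)$.

For necessity, let $R_1,R_2$ be nonnegative polyhedra closed under increasing coordinates, with $\operatorname{val}(R_2)\le\beta\operatorname{val}(R_1)$ for all $c,B,\alpha$. Given $(x,n)\in R_1$, choose $c=x$ and $B=0$. For each $\alpha>0$, some $(x',n')\in R_2$ satisfies

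$$
\alpha n'+\sum_{t,e}(x'_{et}-x_{et})^+\le\beta\alpha n .
$$

Hence $(x+\beta\alpha n\mathbf 1,\beta n)\in R_2$. Letting $\alpha$ tend to zero gives $(x,\beta n)\in R_2$. Apply this to $(R_1,R_2,\beta)=(\mathcal D,R,1)$ and $(R,\mathcal D,\gamma)$. ∎

**Proof of Proposition 1.** The size bound follows from $|\mathcal G_I|\le N_O$, $|V|\le2|E|$ and $|\mathcal I|\ge T$. We check the two conditions of Lemma 1.

*From routings to solutions of (2).* Let commodity $k$ use the path-sequence $s$. Set $z_b^k=1$, where $b$ is the step preceding the first change, or $b=T$ if there is no change. The later steps form $n(s)$ maximal runs with a constant path. Split each run into at most $\gamma$ members $I$ of $\mathcal I$. For each such $I$, we have $k\in K_I$ and the path lies in $E_I$. Set $y_I^k=1$, and add $d^k$ along the path to the flow of the group of $k$.

Constraints (2) then hold with the vector $(x,n)$ of the routing. Since $R$ is convex and closed under increasing coordinates, $\mathcal D\subseteq R$.

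*From a solution of (2) to a random division of the horizon.* Fix $k$. On the nodes $-1,0,\dots,T$, place an arc $(-1,b)$ of value $z_b^k$ for each $b$. Place an arc $(a-1,b)$ of value $y_I^k$ for each $I=\{a,\dots,b\}$.

Equation (2a) for $t=0$ says that one unit leaves node $-1$. The difference of the equations for $t$ and $t+1$ is flow conservation at node $t$. We thus have a unit flow from $-1$ to $T$ in an acyclic graph. Decompose it into paths and draw one with probability equal to its weight. This divides the horizon into an initial period and intervals. The initial period ends at $b$ with probability $z_b^k$, and interval $I$ occurs with probability $y_I^k$.

*Choice of the paths.* By (2b), each flow $f_{\cdot I}^g$ has a single source. Decompose it into cycles and simple paths, and discard the cycles. The paths ending at a node $v$ have total weight $\sum_{k\in g:\,D_I^k=v}d^ky_I^k$. Whenever $I$ occurs for a commodity $k\in g$, draw one of the paths ending at $D_I^k$ with probability proportional to its weight, and use it throughout $I$.

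Summed over the group, the expected demand sent on each path equals its weight. By (2c), the resulting random routing has expected loads at most $x$. A change can occur only at the start of a selected interval, so by (2d) the expected number of changes is at most $\gamma n$. Thus $(x,\gamma n)\in\mathcal D$. ∎

**The mixed-integer model.** Take $\gamma=1$ and one group per commodity, for which the same proof applies. Add binary variables $x_{et}^k$. Require $d^kx_{et}^k$ to be at least the contribution of $k$ to the right side of (2c), and require $x_{et}\ge\sum_kd^kx_{et}^k$. Every routing remains feasible, so the linear relaxation still projects onto $\mathcal D$.

For an integer solution, every routing drawn above sends $k$ only on arcs with $x_{et}^k=1$, so its loads are at most $x$. At least one of these routings has at most $n$ changes. The model is therefore exact.

**Strong polynomiality.** Use $d^ky_I^k$ and $d^kz_b^k$ as variables, and substitute the right side of (2d) for $n$ in the objective. Including the overflow constraints, the constraint matrix then has entries in $\{0,\pm1\}$. Tardos [11] proved that linear programs with such matrices are solvable in strongly polynomial time.

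## Appendix B. From formulations to nonnegative matrices

Both lower bounds use instances of the following form. The graph is acyclic and constant in time, and the commodities have fixed endpoints and unit demands. No arc enters an origin or leaves a destination. The initial path of $k$ is a direct arc $e_k=(O^k,D^k)$. The other arcs are partitioned into $H_1,\dots,H_L$ with $L\ge1$, and every other path of $k$ lies within one part.

Let $\mathcal P_l$ be the set of paths in $H_l$, over all commodities. A function on $\mathcal P_l$ is *additive* if it is a sum of arc weights. Constants are additive, since each path has exactly one arc leaving an origin.

Call the end of step $t$ *instant* $t$, with instant $0$ the start of the horizon. Assume $T\ge L+1$, let $\tau=\lfloor T/(L+1)\rfloor$, and define the blocks of instants

$$
J_l=\{l\tau,\dots,(l+1)\tau-1\},\qquad l=0,\dots,L .
$$

A *schedule* consists of a commodity $k$, instants $t_l\in J_l$ for $0\le l\le L$, and paths $p_l\in\mathcal P_l$ of $k$ for $1\le l\le L$.

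A *test* consists, for each $1\le l\le L$, of additive functions $\varphi_t^l$ ($t\in J_{l-1}$) and $\psi_t^l$ ($t\in J_l$) on $\mathcal P_l$. For all paths and all admissible instants, they must satisfy:

- **(T1)** $\varphi_t^l(p)+\psi_{t'}^l(p)\ge0$;
- **(T2)** $|\varphi_t^l(p)-\varphi_{t'}^l(p)|\le1$ and $|\psi_t^l(p)-\psi_{t'}^l(p)|\le1$.

The nonnegative rank $\operatorname{rk}_+M$ is the least number of nonnegative rank-one matrices whose sum is $M$.

**Lemma 2.** *Let $M$ have rows indexed by schedules, columns indexed by finitely many tests, and entries*

$$
(\gamma-1)(L+1)+\sum_{l=1}^L\big(\varphi_{t_{l-1}}^l(p_l)+\psi_{t_l}^l(p_l)\big). \tag{3}
$$

*Every formulation of ratio $\gamma$ has size at least $\operatorname{rk}_+M-1$.*

**Proof.** *Each test gives a valid inequality.* For a large constant $A$ and $p\in\mathcal P_l$, put

$$
U_t(p)=\begin{cases}-A& t\text{ precedes }J_{l-1},\\ -\varphi_t^l(p)&t\in J_{l-1},\\ \psi_t^l(p)-1&t\in J_l,\\ A&t\text{ follows }J_l.\end{cases}
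$$

For a direct arc, put $U_t(e_k)=1$ if $t\in J_L$ and $U_t(e_k)=0$ otherwise. By (T1) and (T2), $U_{t'}(p)-U_t(p)\ge-1$ for every path $p$ and all $t<t'$. Also, $U_t(e_k)-U_0(e_k)\ge0$.

By additivity, there are arc prices $u_{et}$ with $\sum_{e\in p}u_{et}=U_t(p)-U_{t-1}(p)$. Holding $p$ from instant $t$ to instant $t'$ then has price $U_{t'}(p)-U_t(p)$. The initial run of a path-sequence has nonnegative price, and each later run has price at least $-1$. Every routing therefore satisfies $u\cdot x+n\ge0$.

To make the prices nonnegative, number the nodes topologically by $\nu$. Add $A'(\nu(v')-\nu(v))$ to the price of each arc $(v,v')$ at each step, with $A'$ large. The new prices $u'\ge0$ satisfy $u'\cdot x=u\cdot x+\beta$ on all routings, for a constant $\beta$. Hence $u'\cdot x+n\ge\beta$ on $\mathcal D$. By Lemma 1,

$$
u'\cdot x+\gamma n-\beta\ge0\quad\text{on }R. \tag{4}
$$

*Each schedule gives a point of $R$.* Let $k$ use $e_k$ until instant $t_0$, then $p_l$ from $t_{l-1}$ to $t_l$ for each $l$, and then $e_k$ from $t_L$ to $T$. All other commodities stay on their direct arcs, at total price zero under $u$. This routing has $n=L+1$ and

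$$
u\cdot x=\sum_{l=1}^L\big(\varphi_{t_{l-1}}^l(p_l)+\psi_{t_l}^l(p_l)-1\big)-1 .
$$

The left side of (4) at this point is therefore (3).

*Factorization.* We conclude as in [15]. By Farkas' lemma, on the feasible set of the formulation, the left side of (4) is a nonnegative constant plus a nonnegative combination of the slacks of its inequalities. Evaluate this identity at one feasible lift of each schedule. It expresses $M$ with one nonnegative rank-one term per inequality, and one more for the constant. ∎

## Appendix C. Proof of the lower bound for exact formulations

We prove Proposition 3 by applying Lemma 2 with $L=\gamma=1$. Square brackets denote indicators.

*An ordered family of paths.* Select $\min\{\tau,N\}$ paths of $H'$, called prefixes, and assign them distinct instants of $J_1$. Concatenate each prefix with each listed path of $H''$. This gives $m=\rho\min\{\tau,N\}$ paths $p^1,\dots,p^m$, which we number in nondecreasing order of their index in the list of $H''$. Let $j(r)$ be the instant assigned to the prefix of $p^r$.

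For each $r$ and each $j\in J_1$, there is an arc $e(r,j)\in p^r$ that lies on no $p^{r'}$ with $r'<r$ and $j(r')=j$:

- If there is no such $r'$, take any arc of $p^r$.
- Otherwise, if $j\ne j(r)$, take an arc of the prefix of $p^r$ outside the prefix assigned to $j$.
- Otherwise $j=j(r)$. Take an arc of the $H''$-part of $p^r$ that is absent from the earlier listed paths.

The third case does not occur when $\rho=1$. In that situation the argument applies directly to any $H$, using whole paths as prefixes.

*The tests.* For $S\subseteq J_0$ and $r\le m$, define

$$
\varphi_i(p)=\frac{[i\notin S]\,(|p\setminus p^r|-1)}{|E|},\qquad \psi_j(p)=\frac{[e(r,j)\in p]}{|E|}.
$$

These functions are additive and satisfy (T2). If $p\ne p^r$, both are nonnegative. If $p=p^r$, then $\varphi_i(p)\ge-1/|E|$ and $\psi_j(p)=1/|E|$. Thus (T1) holds.

Let row $(i,r')$ be the schedule with instants $i\in J_0$ and $j(r')$, and path $p^{r'}$. Its entry in column $(S,r)$ is:

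1. positive if $r'=r$ and $i\in S$;
2. zero if $r'=r$ and $i\notin S$;
3. zero if $r'<r$ and $i\in S$.

Call the entries of the first kind *marked*. There are $m\tau2^{\tau-1}$ of them.

*Counting.* The support of a nonnegative rank-one term of $M$ is a rectangle containing no zero of $M$. List the rows that have a marked entry in this rectangle as $(i_1,r_1),(i_2,r_2),\dots$, with $r_1\le r_2\le\cdots$.

Let $(S,r_h)$ be a column of the rectangle, and let $h'\le h$. If $r_{h'}=r_h$, item 2 forces $i_{h'}\in S$. If $r_{h'}<r_h$, item 3 forces $i_{h'}\notin S$.

It follows that $i_{h'}\ne i_h$ for $h'<h$. In the first case this is because the rows are distinct, and in the second because $i_h\in S$. Hence $S$ is prescribed on $h$ distinct instants, and row number $h$ has at most $2^{\tau-h}$ marked entries in the rectangle.

Each rectangle thus contains fewer than $2^\tau$ marked entries. Therefore $\operatorname{rk}_+M\ge m\tau/2$, and Lemma 2 gives the result. ∎

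## Appendix D. Proof of the lower bound for ratios smaller than two

We first show that locally consistent distributions force a large nonnegative rank. We then construct such distributions for an unsatisfiable system on a cycle. Finally, we realize this system as a family of tests.

### D.1. Local distributions and nonnegative rank

Let $\Lambda$ be a finite set of *positions*, each with a finite alphabet of *labels*. Certain subsets of $\Lambda$ are called *light*. The empty set is light, $\Lambda$ is not, and subsets of light sets are light.

Suppose that each light set $W$ carries a distribution $\pi_W$ on its labelings. These distributions are *consistent* if $\pi_{W'}$ is the marginal of $\pi_W$ whenever $W'\subseteq W$.

Given positive integers $(N_v)_{v\in\Lambda}$, create $N_v$ copies of each position $v$. A row $a$ selects one copy of each position. A column $\omega$ labels all the copies, and so induces a labeling $\omega_a$ of $\Lambda$.

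**Lemma 3.** *Let the $\pi_W$ be consistent. Let $\Phi=-\kappa+\sum_h\Phi_h$ be a nonnegative function on the labelings of $\Lambda$, with $\kappa>0$. Suppose that each $\Phi_h$ depends only on the labels of a light set $W_h$ and vanishes almost surely under $\pi_{W_h}$. Then there is $\delta_0>0$, independent of the $N_v$, such that the matrix $M(a,\omega)=\Phi(\omega_a)$ satisfies*

$$
\operatorname{rk}_+M\ge\delta_0N^*,\qquad\text{where }N^*=\min_{W\text{ not light}}\ \prod_{v\in W}N_v .
$$

**Proof.** All expectations refer to independent uniform labels and a uniform row.

*Step 1: a signed density.* Let $m_W$ be the density of $\pi_W$ with respect to the uniform distribution. Put

$$
\mu_W=\sum_{W'\subseteq W}(-1)^{|W\setminus W'|}m_{W'},\qquad \mu=\sum_{W\text{ light}}\mu_W .
$$

By consistency, averaging $\mu_W$ over the label of any $v\in W$ cancels its terms in pairs. Conditioning on the labels of a light set $W$ therefore gives

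$$
\mathbb E[\mu\mid W]=\sum_{W'\subseteq W}\mu_{W'}=m_W\ge0 .
$$

In particular, $\mathbb E\mu=1$ and $\mathbb E[\mu\Phi]=-\kappa$. Set

$$
\lambda=|\Lambda|,\qquad A=\|\mu\|_\infty,\qquad \varepsilon=\frac{\kappa}{2\|\Phi\|_\infty},\qquad \varepsilon'=\frac{\varepsilon}{2\lambda A}.
$$

Then

$$
\mathbb E_{a,\omega}\big[M(a,\omega)(\mu(\omega_a)+\varepsilon)\big]\le-\kappa/2. \tag{5}
$$

*Step 2: a bounded function of the columns detects few copies.* Let $g(\omega)\in[0,1]$ have mean $\theta>0$. Call a copy $u$ *visible* if there is a function $\chi(\omega)\in[-1,1]$ such that:

- $\chi$ depends only on a set of at most $\lambda$ copies that contains $u$;
- $\chi$ averages to zero over the label of $u$, whatever the other labels are;
- $\mathbb E[g\chi]>\varepsilon'\theta$.

Choose visible copies $u_1,\dots,u_r$ and witnesses $\chi_1,\dots,\chi_r$ greedily, taking each $u_i$ outside the sets of the earlier witnesses. When this is no longer possible, the set $Y$ of visible copies satisfies $|Y|\le\lambda r$.

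Average successively over the labels of $u_r,\dots,u_1$. At each stage, only the last remaining witness depends on the label being averaged. Hoeffding's lemma gives $\mathbb E\exp(\varepsilon'\sum_i\chi_i)\le\exp(r\varepsilon'^2/2)$. Jensen's inequality for the density $g/\theta$ now yields

$$
e^{r\varepsilon'^2}\le\mathbb E\Big[\frac g\theta\exp\Big(\varepsilon'\sum_i\chi_i\Big)\Big]\le\frac{e^{r\varepsilon'^2/2}}{\theta}.
$$

Thus $|Y|\le2\lambda\varepsilon'^{-2}\ln(1/\theta)$.

*Step 3: most rows contribute nonnegatively.* For a row $a$, let $W(a)$ be the set of positions whose selected copy is visible. Average $\mu$ over the other positions one at a time. This writes $\mu-\mathbb E[\mu\mid W(a)]$ as a sum of at most $\lambda$ differences.

Each difference is bounded by $2A$ and averages to zero over a position whose selected copy is not visible. Its product with $g$ therefore has expectation at most $2A\varepsilon'\theta$ in absolute value. If $W(a)$ is light, we obtain

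$$
\mathbb E_\omega\big[g(\omega)(\mu(\omega_a)+\varepsilon)\big]\ge-2\lambda A\varepsilon'\theta+\varepsilon\theta=0 .
$$

For any other row, this expectation is at least $-A\theta$. The proportion of these other rows is at most

$$
\sum_{W\text{ not light}}\ \prod_{v\in W}\frac{|Y|}{N_v}\le\frac{(1+|Y|)^\lambda}{N^*}.
$$

Consequently, for every function $f(a)\in[0,1]$,

$$
\mathbb E_{a,\omega}\big[f(a)g(\omega)(\mu(\omega_a)+\varepsilon)\big]\ge-\frac{C_0}{N^*}, \tag{6}
$$

where $C_0=A\sup_{0<\theta\le1}\theta\big(1+2\lambda\varepsilon'^{-2}\ln(1/\theta)\big)^\lambda$. This constant is finite and independent of the $N_v$.

*Step 4: summation.* Each nonzero term in a nonnegative rank-one decomposition of $M$ can be written as $m\,f(a)g(\omega)$, with $\max f=\max g=1$ and $0<m\le\|\Phi\|_\infty$. Summing (6) over the terms and comparing with (5) gives

$$
\operatorname{rk}_+M\ge\frac{\kappa N^*}{2C_0\|\Phi\|_\infty}. \qquad∎
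$$

### D.2. An unsatisfiable system on a cycle

Let $q$ be a prime and let $2\le\Delta<q$. Identify each polynomial over $\mathbb F_q$ of degree less than $q$ with its vector of values at $s=0,\dots,q-1$. Let $\mathcal A$ be the space of polynomials of degree less than $\Delta$. Let $\mathcal A'$ be the set of monic polynomials of degree $\Delta$.

Put $Z=\mathbb F_q^q/\mathcal A$, and let $\bar e_s\in Z$ be the class of the $s$-th unit vector. This class is nonzero, since a nonzero member of $\mathcal A$ has at most $\Delta-1<q-1$ zeros.

The *gadget* has the following positions:

- an *entry*, with label $\xi\in\mathcal A$;
- an *exit*, with label $\eta\in\mathcal A'$;
- *cycle positions* $s=0,\dots,q-1$, with labels $(a_s,\zeta_s)\in\mathbb F_q\times Z$.

Indices on the cycle are taken modulo $q$. Link $s$ is *legal* if $\zeta_{s+1}-\zeta_s=b_s\bar e_s$ for some $b_s\in\mathbb F_q$, which is then unique. For an illegal link, set $b_s=0$. Define

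$$
F^{\rm in}=\frac1q\sum_s[a_s\ne\xi_s],\qquad F^{\rm out}=\frac1q\sum_s[a_s+b_s\ne\eta_s],\qquad F^{\rm link}=\sum_s[\text{link }s\text{ is illegal}] .
$$

Call a set of positions light if it has at most $\Delta$ cycle positions, and at most two of them when it contains both the entry and the exit.

**Lemma 4.** *Let $\sigma=1-\Delta/q$.*

*(i) Every labeling satisfies $F^{\rm in}+F^{\rm out}+F^{\rm link}\ge\sigma$.*

*(ii) There are consistent distributions $\pi_W$ on the light sets such that each indicator in these three sums vanishes almost surely whenever its positions belong to $W$.*

**Proof.** (i) We may assume that all links are legal. Summing around the cycle gives $\sum_sb_s\bar e_s=0$, so $b\in\mathcal A$. The polynomial $\eta-\xi-b$ is monic of degree $\Delta$, and so it is nonzero at $q-\Delta$ or more points $s$. At each of them, $a_s\ne\xi_s$ or $a_s+b_s\ne\eta_s$.

(ii) Let $W$ be light, and let $S$ be its set of cycle positions. Draw $(\xi,\eta,\beta)\in\mathcal A\times\mathcal A'\times\mathcal A$ uniformly subject to

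$$
\xi_s+\beta_s=\eta_s\qquad\text{for all }s\in S .
$$

Independently, draw $\zeta\in Z$ uniformly. For $s\in S$, put

$$
a_s=\xi_s,\qquad \zeta_s=\zeta+\sum_{r<s}\beta_r\bar e_r .
$$

Let $\pi_W$ be the law of the labels of $W$.

If $s,s+1\in S$, then link $s$ is legal with $b_s=\beta_s$. This includes the link from $q-1$ to $0$, because $\sum_r\beta_r\bar e_r=0$. All the required indicators therefore vanish.

Since $|S|\le\Delta$, evaluation on $S$ maps both $\mathcal A$ and $\mathcal A'$ onto $\mathbb F_q^S$ with fibres of equal size. Hence any two of $\xi,\eta,\beta$ are independent and uniform.

To check consistency, let $W'\subseteq W$ have cycle positions $S'$. If $S'=S$, the experiments for $W$ and $W'$ are identical. Otherwise one of three cases applies.

- *The exit is not in $W'$.* The labels of $W'$ are a fixed function of $(\xi,\beta,\zeta)$, which is uniform in both experiments.
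- *The entry is not in $W'$.* Since $a_s=\eta_s-\beta_s$, the labels of $W'$ are a fixed function of $(\eta,\beta,\zeta)$, which is uniform in both experiments.
- *Both are in $W'$.* Then $|S|\le2$, so $|S'|\le1$. The labels of $W'$ are $\xi$, $\eta$ and at most one pair $(\xi_s,\zeta_s)$. In both experiments, $\xi,\eta,\zeta_s$ are independent and uniform.

In each case, the marginal of $\pi_W$ is $\pi_{W'}$. ∎

### D.3. Proof of Proposition 4

*Parameters.* Put $\Delta=2C+2$. Since $\gamma<2$, we can choose $L\ge1$ with $(\gamma-1)(L+1)<L$. Choose a prime $q>\Delta$ large enough that

$$
\kappa=L\sigma-(\gamma-1)(L+1)>0 .
$$

Let $T_0=L+1$, and define $\tau$ and the blocks $J_l$ as in Appendix B.

*The network.* Each commodity has its own origin, destination and direct arc. Each part $H_l$ has $q-1$ layers of $w$ new nodes. It contains all arcs from the origins to its first layer, from each layer to the next, and from its last layer to the destinations. Thus

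$$
|V|=2|K|+L(q-1)w,\qquad w^2\le|E|\le(Lq+1)w^2 .
$$

The instance has the form required in Appendix B.

*Positions and copies.* Take $L$ gadgets. Merge their cycle positions $0$ into a single position. For $1\le l<L$, merge the exit of gadget $l$ with the entry of gadget $l+1$. The label of a merged position is the tuple of the labels of its constituents. Let $\Lambda$ be the resulting set of positions, with the following copies:

- The merged cycle position $0$ has one copy for each commodity.
- Cycle position $s\ge1$ of gadget $l$ has one copy for each node in layer $s$ of $H_l$.
- The $L+1$ remaining positions, called *time positions*, have the instants of $J_0,\dots,J_L$ as their copies. The entry of gadget $l$ corresponds to $J_{l-1}$, and its exit to $J_l$.

Selecting one copy of every position is exactly selecting a schedule.

*The tests.* Fix a labeling $\omega$ of all copies. Attach the label of commodity $k$ to both $O^k$ and $D^k$. A path $p\in\mathcal P_l$ then labels the whole cycle of gadget $l$, and its successive arcs correspond to the links $0,\dots,q-1$. Define

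$$
\varphi_t^l(p)=F_l^{\rm in}\quad(t\in J_{l-1}),\qquad \psi_t^l(p)=F_l^{\rm out}+F_l^{\rm link}-\sigma\quad(t\in J_l),
$$

where the entry or exit label is read at instant $t$.

For fixed $t$, each indicator depends only on the endpoints of one arc, so these functions are additive. Lemma 4(i) gives (T1). Condition (T2) holds because $F_l^{\rm in}$ and $F_l^{\rm out}$ lie in $[0,1]$ and $F_l^{\rm link}$ does not depend on $t$. The matrix of Lemma 2 is therefore $M(a,\omega)=\Phi(\omega_a)$, with

$$
\Phi=-\kappa+\sum_{l=1}^L\big(F_l^{\rm in}+F_l^{\rm out}+F_l^{\rm link}\big)\ge0 .
$$

*The local distributions.* Call $W\subseteq\Lambda$ light if its trace on each gadget is light. A labeling of $W$ is a tuple of labelings of these traces. Give it the product of the distributions of Lemma 4(ii). These products are consistent.

Each indicator in $\Phi$ involves at most one time position and at most two other positions. Such a set is light, and the indicator vanishes under its distribution. Lemma 3 thus applies, with $\delta_0$ depending only on $\gamma$ and $C$.

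*The value of $N^*$.* If $W$ is not light, its trace on some gadget is of one of two kinds.

- It has at least $\Delta+1$ cycle positions. At most one of these has $|K|\le w$ copies, and the others have $w$. Hence $\prod_{v\in W}N_v\ge|K|w^\Delta\ge|K|w^2T^2$.
- It has the entry, the exit and at least three cycle positions. Hence $\prod_{v\in W}N_v\ge\tau^2|K|w^2$.

Thus $N^*\ge\tau^2|K|w^2$. By Lemmas 2 and 3, the size $r$ of a formulation of ratio $\gamma$ satisfies $r+1\ge\delta_0\tau^2|K|w^2$. We have $r\ge1$, since $R$ is not an affine space. Using $\tau\ge T/(2(L+1))$, $w^2\ge|E|/(Lq+1)$ and $|K|=N_O$, we conclude that

$$
r\ge\frac{\delta_0}{8(L+1)^2(Lq+1)}\,T^2N_O|E| . \qquad∎
$$
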